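# A SHORT CONVERGENCE PROOF FOR A BUNDLE METHOD FOR MULTIVALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salmon, Strodiot and Nguyen proposed a bundle method with barrier terms for monotone multivalued variational inequalities in a Hilbert space. Their main theorem assumes a suitable gap function, operators that are bounded on bounded sets, and regularity and summability conditions on the kernel, barriers, steps and tolerances. It states that the iterates are bounded, that the gap tends to zero and that the weak limit points are solutions. The whole sequence converges weakly if the gradient of the kernel is weakly continuous, and strongly if the gap function is also strongly convex. We give a short self-contained proof of this theorem. One inequality, evaluated at two points, shows that each iterate is asymptotically close to a later one at which the gap is small, and the conclusions follow in a few lines. The steps need not decrease, and Lipschitz continuity of the gap function is needed only for the convergence of its values.

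**Key words.** multivalued variational inequality, bundle method, auxiliary problem principle, Bregman distance, gap function, paramonotone operator

**AMS subject classifications.** 65K05, 90C25, 47H05

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subseteq H$ a closed convex set with nonempty interior, $F$ a monotone multivalued operator on $H$, and $\varphi$ a proper lower semicontinuous convex function with $C\subseteq\operatorname{dom}\varphi\subseteq\operatorname{dom}F$. The problem studied here is

$$
(P)\quad\begin{cases}\text{find } p\in C \text{ and } r\in F(p) \text{ such that}\\ \langle r,x-p\rangle+\varphi(x)-\varphi(p)\ge 0\quad\text{for every } x\in C.\end{cases}
$$

Its solution set $S$ is assumed to be nonempty.

Cohen's auxiliary problem method [7] treats $F$ explicitly and $\varphi$ implicitly. Each iteration minimizes over $C$ the sum of $\varphi$, a linear term and a strongly convex kernel $h$. To make this subproblem easier, Salmon, Strodiot and Nguyen [13] replace $\varphi$ by a piecewise linear minorant, built as in the bundle methods of convex optimization [9], and replace the constraint by a barrier. Their main result, [13, Theorem 3.10], derives convergence from the existence of a suitable gap function, that is, a nonnegative function whose zero set is $S$. Related bundle methods for $(P)$ appear in [14, 15]. Simpler iterations with steps of the same type are analyzed in [1, 2] for subdifferentials, and in [3] for paramonotone operators in finite dimension. We know of no other proof of the theorem of [13] in its full setting.

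The proof in [13] uses Lyapunov functions that depend on the step size, and therefore asks for nonincreasing steps. Their variation is split into several terms and estimated with three auxiliary parameters. The length of a step is then bounded through a special condition on the bundle, called (C4) there. Finally, a lemma quoted from Cohen and Zhu [8] shows that the gap function, if Lipschitz continuous, tends to zero along the iterates.

Two changes remove these ingredients. First, in the descent estimate we leave $\varphi$ evaluated at the new iterate. The Bregman distance to a solution then decreases up to a summable error, with no correction term. Second, we locate the limit points without showing that the gap tends to zero along the whole sequence. From any iterate we move forward to the first one with a small gap, and observe that the distance covered is small. This yields a second sequence, with the same weak limit points as the first, along which the gap tends to zero by construction.

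The result is Theorem 3.3, which contains [13, Theorem 3.10] and whose proof uses only textbook convex analysis. It needs neither nonincreasing steps nor condition (C4), and its statements about the iterates do not need a Lipschitz gap function. For a paramonotone, weakly closed operator $F$, the same argument replaces the Lipschitz assumption of [13, Theorem 3.12] by boundedness on bounded subsets of $\operatorname{int}C$.

The individual tools are known. The reading of a bundle step as an inexact proximal step is found in [9], and the three-point identity in [6]. Descent up to summable errors with normalized steps is used in [1], and the uniqueness argument for weak limit points is Opial's [11], in the Bregman form used in [13]. The idea that a trajectory moves little while its gap stays large goes back to Bruck's work on demipositive operators [5]. Its discrete versions, surveyed by Peypouquet and Sorin [12, §6], are the closest precedent for Proposition 3.2. Our contribution is to combine these tools into a short argument that also covers the kernel, the models and the barriers.

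In §2 we recall the method and derive the one inequality that we need from it. In §3 we prove the theorem and apply it to three classes of operators. We write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions on $H$. Weak limit points and weak continuity are understood sequentially.

## 2. The approximate subproblem

Let $h$ be continuously differentiable and strongly convex with modulus $\beta>0$ on an open set containing $C$. Its Bregman distance is $D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. For $x,y\in C$,

$$
D(x,y)\ge\frac{\beta}{2}\|x-y\|^2,\qquad \langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\beta\|x-y\|^2. \tag{2.1}
$$

The method uses steps $\lambda_k>0$, tolerances $\Delta_k>0$ and barrier functions $\psi^k\in\Gamma_0(H)$, which are nonnegative and have domain $\operatorname{int}C$. It starts from a point $x^0\in\operatorname{int}C$.

**Iteration $k$ of the method of [13].** Choose $r^k\in F(x^k)$, and put $\eta_k=\max\{1,\|r^0\|,\dots,\|r^k\|\}$ and $\mu_k=\lambda_k/\eta_k$. Let $x^{k+1}\in\operatorname{int}C$ solve

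$$
(P^k)\qquad \min_x\ \big\{\varphi^k(x)+\psi^k(x)+\langle r^k,x-x^k\rangle+\mu_k^{-1}D(x,x^k)\big\},
$$

where the model $\varphi^k\in\Gamma_0(H)$ is such that

$$
\varphi^k\le\varphi,\qquad \varphi(x^{k+1})-\varphi^k(x^{k+1})\le\Delta_k. \tag{2.2}
$$

In [13] the models come from an inner cutting plane loop, and (2.2) is a hypothesis of the convergence theorem. Here the origin of the models plays no role: $\{x^k\}$ is any sequence generated as above. We set

$$
d_k=\|x^{k+1}-x^k\|,\qquad v^k=\nabla h(x^k)-\nabla h(x^{k+1}),
$$

and we use freely the bounds $\mu_k\le\lambda_k$ and $\mu_k\|r^k\|\le\lambda_k$.

**Lemma 2.1.** *For every $k$ and every $x\in\operatorname{int}C$,*

$$
\langle v^k,x-x^{k+1}\rangle\le\mu_k\big[\langle r^k,x-x^{k+1}\rangle+\varphi(x)-\varphi(x^{k+1})+\psi^k(x)-\psi^k(x^{k+1})+\Delta_k\big]. \tag{2.3}
$$

*Proof.* The optimality condition for $(P^k)$ is (2.3) with $\varphi^k$ in place of $\varphi$ and without $\Delta_k$. By (2.2), $\varphi^k(x)-\varphi^k(x^{k+1})\le\varphi(x)-\varphi(x^{k+1})+\Delta_k$. □

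## 3. Convergence of the iterates

We apply (2.3) first near a solution, which gives boundedness, and then at $x^k$, which bounds the length of a step. The following conditions are all among the hypotheses of [13, Theorem 3.10].

**Assumption (A).**

- (A1) $\nabla h$ is Lipschitz continuous on $C$, with constant $\Lambda$.
- (A2) $F$ and $\partial\varphi$ are bounded on bounded subsets of $\operatorname{int}C$.
- (A3) For each $p\in S$ there are points $w^k\in\operatorname{int}C$ with $\sum\|w^k-p\|<\infty$ and $\sum\psi^k(w^k)<\infty$.
- (A4) There is $\delta>0$ such that $\psi^k(x^k)-\psi^k(x^{k+1})\le\delta d_k$ for all $k\ge1$.
- (A5) $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$ and $\sum\Delta_k<\infty$.

The function $\varphi$ has a subgradient at each interior point of its domain. Hence, by (A2), each bounded set $B\subseteq\operatorname{int}C$ has a constant $M\ge0$ such that

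$$
\varphi(x)-\varphi(y)\le M\|x-y\|\qquad(x\in B,\ y\in C). \tag{3.1}
$$

**Proposition 3.1.** *Let Assumption (A) hold, let $p\in S$, and put*

$$
g_k=\langle r^k,x^k-p\rangle+\varphi(x^k)-\varphi(p).
$$

*Then $\{D(p,x^k)\}$ converges, $\{x^k\}$ is bounded, $g_k\ge0$, and $\sum\lambda_kg_k<\infty$.*

*Proof.* Let $r\in F(p)$ be as in $(P)$, and put $\rho=1+\|r\|$. Monotonicity of $F$ and the inequality in $(P)$ give

$$
\langle r^k,x^k-p\rangle+\varphi(x)-\varphi(p)\ge\langle r,x^k-x\rangle\qquad(x\in C).
$$

For $x=x^k$ this says that $g_k\ge0$. For $x=x^{k+1}$ it shows that

$$
a_k:=\langle r^k,x^k-p\rangle+\varphi(x^{k+1})-\varphi(p)+\rho d_k\ \ge\ d_k. \tag{3.2}
$$

Take $w^k$ from (A3), put $\varepsilon_k=\|w^k-p\|$, and let $M$ be the constant in (3.1) for the set $\{w^k\}$. Apply (2.3) at $x=w^k$, drop the term $-\psi^k(x^{k+1})\le0$, and write $w^k-x^{k+1}=(w^k-p)+(p-x^k)+(x^k-x^{k+1})$. Since $\varphi(w^k)\le\varphi(p)+M\varepsilon_k$, we get

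$$
\langle v^k,w^k-x^{k+1}\rangle\le-\mu_ka_k+\lambda_k\big[(1+\rho)d_k+(1+M)\varepsilon_k+\psi^k(w^k)+\Delta_k\big].
$$

Expanding the definition of $D$, and then using (A1) and (2.1), we also have

$$
\begin{aligned}
D(p,x^{k+1})-D(p,x^k)&=\langle v^k,p-x^{k+1}\rangle-D(x^{k+1},x^k)\\
&\le\langle v^k,w^k-x^{k+1}\rangle+\Lambda\varepsilon_kd_k-\tfrac{\beta}{2}d_k^2 .
\end{aligned}
$$

Combine the two estimates and eliminate $d_k$ by the inequality $bd-\beta d^2/2\le b^2/(2\beta)$. The result is

$$
D(p,x^{k+1})+\mu_ka_k\le D(p,x^k)+e_k, \tag{3.3}
$$

where

$$
e_k=\frac{[\Lambda\varepsilon_k+(1+\rho)\lambda_k]^2}{2\beta}+\lambda_k\big[(1+M)\varepsilon_k+\psi^k(w^k)+\Delta_k\big]
$$

is summable by (A3) and (A5).

By (3.3), the nonnegative sequence $D(p,x^k)+\sum_{j\ge k}e_j$ decreases by at least $\mu_ka_k\ge0$ at step $k$. So $\{D(p,x^k)\}$ converges and $\sum\mu_ka_k<\infty$. By (2.1), $\{x^k\}$ is bounded. Then $\{\eta_k\}$ is bounded by (A2), and hence $\sum\lambda_ka_k<\infty$. Finally, if $M'$ is the constant in (3.1) for the set $\{x^k\}$, then (3.2) gives $g_k\le a_k+M'd_k\le(1+M')a_k$. □

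**Proposition 3.2.** *In the setting of Proposition 3.1, there are indices $n(k)\ge k$ such that*

$$
g_{n(k)}\to0\qquad\text{and}\qquad\|x^{n(k)}-x^k\|\to0 .
$$

*Proof.* Let $k\ge1$ and apply (2.3) at $x=x^k$. By (2.1), (3.1) and (A4),

$$
\beta d_k^2\le\lambda_k\big[(1+M'+\delta)d_k+\Delta_k\big].
$$

If $d_k>\Delta_k$, division by $d_k$ gives $d_k\le K\lambda_k$, where $K=(2+M'+\delta)/\beta$. So in all cases

$$
d_k\le K\lambda_k+\Delta_k. \tag{3.4}
$$

Choose positive numbers $\sigma_k\to0$ with $\sum_{j\ge k}\lambda_jg_j\le\sigma_k^2$, and let $n(k)$ be the first index $n\ge k$ with $g_n\le\sigma_k$. It exists because $\sum\lambda_j=\infty$ and $\sum\lambda_jg_j<\infty$. For $k\le j<n(k)$ we have $\lambda_j\le\lambda_jg_j/\sigma_k$, so these $\lambda_j$ add up to at most $\sigma_k$. Summing (3.4) over these indices gives

$$
\|x^{n(k)}-x^k\|\le K\sigma_k+\sum_{j\ge k}\Delta_j\to0. \qquad\square
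$$

The gap function enters only now.

**Assumption (G).** There exist $x^*\in S$, $\alpha>0$ and $l:C\to[0,+\infty]$ such that

- (G1) $\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge\alpha\,l(x)$ for all $x\in C$ and $r\in F(x)$;
- (G2) $l(x)=0$ if and only if $x\in S$;
- (G3) $l(\bar x)\le\liminf l(y^i)$ whenever $y^i\in\operatorname{int}C$ and $y^i\rightharpoonup\bar x$.

**Theorem 3.3.** *Let Assumptions (A) and (G) hold.*

*(a) The sequence $\{x^k\}$ is bounded, so it has weak limit points, and each of them solves $(P)$.*

*(b) If $l$ is Lipschitz continuous on bounded subsets of $\operatorname{int}C$, then $l(x^k)\to0$.*

*(c) If $\nabla h$ is weakly continuous on $C$, then $\{x^k\}$ converges weakly to a solution. In particular, if $H$ is finite dimensional, $\{x^k\}$ converges to a solution.*

*(d) If $l$ is strongly convex on $C$, then $S=\{x^*\}$ and $x^k\to x^*$ strongly.*

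*Proof.* Apply Proposition 3.2 with $p=x^*$, and put $y^k=x^{n(k)}\in\operatorname{int}C$. By (G1),

$$
l(y^k)\to0\qquad\text{and}\qquad\|y^k-x^k\|\to0. \tag{3.5}
$$

(a) Boundedness is part of Proposition 3.1. If $x^{k_i}\rightharpoonup\bar x$, then $\bar x\in C$ and $y^{k_i}\rightharpoonup\bar x$. So $l(\bar x)=0$ by (G3), and $\bar x\in S$ by (G2).

(b) If $L$ is a Lipschitz constant of $l$ on the set of iterates, then $0\le l(x^k)\le l(y^k)+L\|x^k-y^k\|\to0$.

(c) Let $p$ and $q$ be weak limit points. Both lie in $S$, so by Proposition 3.1 the sequence

$$
\langle\nabla h(x^k),p-q\rangle=h(p)-h(q)-D(p,x^k)+D(q,x^k)
$$

converges. Computing its limit along subsequences that tend weakly to $p$ and to $q$ gives $\langle\nabla h(p)-\nabla h(q),p-q\rangle=0$, and $p=q$ by (2.1). A bounded sequence with only one weak limit point converges weakly. In finite dimension, weak and strong convergence coincide and $\nabla h$ is continuous.

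(d) Let $s>0$ be the modulus of $l$. Since $l(x^*)=0$, every $x\in C$ satisfies

$$
0\le l\Big(\frac{x+x^*}{2}\Big)\le\frac12\,l(x)-\frac s8\|x-x^*\|^2 .
$$

Taking $x\in S$ gives $S=\{x^*\}$. Taking $x=y^k$ and using (3.5) gives $y^k\to x^*$, and then $x^k\to x^*$. □

Theorem 3.3 gives every assertion of [13, Theorem 3.10]. Indeed, hypothesis (a) of that theorem is (G) together with the Lipschitz condition in part (b) above. Its hypotheses (b) and (c) consist of (2.2), (A1)–(A3) and the monotonicity of $\{\lambda_k\}$, and its hypotheses (d) and (e) are (A4) and (A5).

We turn to the three classes of operators treated in [13, Theorems 3.12 and 3.13]. The monotone operator $F$ is *paramonotone* on $C$ [4, 10] if, for $x,y\in C$, $r\in F(x)$ and $r'\in F(y)$, the equality $\langle r-r',x-y\rangle=0$ implies $r\in F(y)$ and $r'\in F(x)$. It is *weakly closed* on $C$ if the set $\{(x,r):x\in C,\ r\in F(x)\}$ is weakly sequentially closed in $H\times H$.

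**Theorem 3.4.** *Let Assumption (A) hold. Every weak limit point of $\{x^k\}$ solves $(P)$ in each of the following cases:*

*(a) $F$ is paramonotone and weakly closed on $C$;*

*(b) $F=\partial f$, where $f\in\Gamma_0(H)$ and $C\subseteq\operatorname{int}(\operatorname{dom}f)$;*

*(c) $F$ is strongly monotone on $C$.*

*In cases (a) and (b), $\{x^k\}$ converges weakly if $\nabla h$ is weakly continuous on $C$. In case (c), it converges strongly to the unique solution.*

*Proof.* (a) We combine Proposition 3.2 with the limit argument of [13, Proposition 3.6] and the usual consequence of paramonotonicity [10]. Fix $p$ and $r$ as in $(P)$, and let $\bar x$ be a weak limit point. By Proposition 3.2 and (A2), there is a sequence of indices $n$ along which $x^n\rightharpoonup\bar x$, $g_n\to0$ and $r^n\rightharpoonup\bar r$ for some $\bar r$. Weak closedness gives $\bar r\in F(\bar x)$, so by monotonicity

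$$
g_n\ge\langle\bar r,x^n-\bar x\rangle+\langle r^n,\bar x-p\rangle+\varphi(x^n)-\varphi(p).
$$

Since $\varphi$ is weakly lower semicontinuous, in the limit

$$
0\ge\langle\bar r-r,\bar x-p\rangle+\big[\langle r,\bar x-p\rangle+\varphi(\bar x)-\varphi(p)\big].
$$

Both terms are nonnegative, so both vanish. The first gives $r\in F(\bar x)$. Subtracting the second from the inequality in $(P)$ gives $\langle r,x-\bar x\rangle+\varphi(x)-\varphi(\bar x)\ge0$ for all $x\in C$. Thus $\bar x\in S$, and the proof of Theorem 3.3(c) applies unchanged.

(b) The function $f$ is continuous at the points of $C$, so by the subdifferential sum rule $S$ is the set of minimizers of $f+\varphi$ on $C$. For $x^*\in S$, the weakly lower semicontinuous function $l=f+\varphi-(f+\varphi)(x^*)$ therefore satisfies (G2) and (G3). The subgradient inequality for $f$ gives (G1) with $\alpha=1$. Apply Theorem 3.3.

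(c) Let $\alpha$ be the modulus of $F$ and let $x^*\in S$. Strong monotonicity and $(P)$ give (G1) for $l(x)=\|x-x^*\|^2$. If a pair $(x,r)$ solves $(P)$, the left side of (G1) is nonpositive, so $x=x^*$. Hence (G2) holds. Condition (G3) is clear, and Theorem 3.3(d) applies. □

*Remark.* In case (a), [13] assumes that $F$ has bounded values and is Lipschitz continuous, in the Hausdorff sense, on bounded subsets of $\operatorname{int}C$. This implies the condition on $F$ in (A2). By a well-known argument, it also forces $F$ to be single-valued on $\operatorname{int}C$. Indeed, let $x\in\operatorname{int}C$, $r,r'\in F(x)$ and $u=r'-r$. There are $r_t\in F(x+tu)$ with $r_t\to r$ as $t\downarrow0$, and $\langle r_t-r',u\rangle\ge0$ gives $u=0$ in the limit. Theorem 3.4(a) has no such restriction.

*Remark.* Boundedness of $\partial\varphi$ on bounded subsets of $\operatorname{int}C$ is a hypothesis of [13, Theorem 3.10], and we keep it in every dimension. It is described in [13] as automatic in finite dimension. This is so when $C\subseteq\operatorname{int}(\operatorname{dom}\varphi)$, but not in general, as $\varphi(x)=-\sqrt{x}$ on $C=[0,1]$ shows.

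Finally, the proof also covers the variant without barriers mentioned in [13], where $C\subseteq\operatorname{int}(\operatorname{dom}\varphi)$ and each $\psi^k$ is the indicator function of $C$. One reads $C$ for $\operatorname{int}C$ in all assumptions and arguments, so $C$ may then have empty interior. In that case (A3) holds with $w^k=p$, and (A4) is trivial.

## References

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program., 81 (1998), pp. 23–35.

[2] J. Y. Bello Cruz, *On proximal subgradient splitting method for minimizing the sum of two nonsmooth convex functions*, Set-Valued Var. Anal., 25 (2017), pp. 245–263; arXiv:1410.5477.

[3] J. Y. Bello Cruz and A. N. Iusem, *Convergence of direct methods for paramonotone variational inequalities*, Comput. Optim. Appl., 46 (2010), pp. 247–263.

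[4] R. E. Bruck, *An iterative solution of a variational inequality for certain monotone operators in Hilbert space*, Bull. Amer. Math. Soc., 81 (1975), pp. 890–892.

[5] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), pp. 15–26.

[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.

[7] G. Cohen, *Auxiliary problem principle extended to variational inequalities*, J. Optim. Theory Appl., 59 (1988), pp. 325–333.

[8] G. Cohen and D. L. Zhu, *Decomposition coordination methods in large scale optimization problems: the nondifferentiable case and the use of augmented Lagrangians*, in Advances in Large Scale Systems Theory and Applications, Vol. 1, J. B. Cruz, ed., JAI Press, Greenwich, CT, 1984, pp. 203–266.

[9] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Program., 62 (1993), pp. 261–275.

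[10] A. N. Iusem, *On some properties of paramonotone operators*, J. Convex Anal., 5 (1998), pp. 269–278.

[11] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[12] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., 17 (2010), pp. 1113–1163; arXiv:0905.1270 (section numbers refer to this version).

[13] G. Salmon, J.-J. Strodiot and V. H. Nguyen, *A bundle method to solve multivalued variational inequalities*, Report 2001/04, Department of Mathematics, University of Namur, Belgium, 2001.

[14] G. Salmon, J.-J. Strodiot and V. H. Nguyen, *A bundle method for solving variational inequalities*, SIAM J. Optim., 14 (2004), pp. 869–893.

[15] S. Zhang, M. Huang, Y. Feng, S. Lin and Y. Zhang, *A proximal bundle algorithm for solving generalized variational inequalities with inexact data*, J. Phys.: Conf. Ser., 2905 (2024), 012020.
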